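# Universal Approximation in Graph Neural Networks with Node Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study message-passing networks that are run several times on random induced subgraphs of their input, after which each node averages its embeddings over the runs. Such networks were known to separate all neighbourhoods when edges carry port numbers. We ask whether dropout alone gives universality, and find that it matters how the average is taken.

With finitely many runs the networks are universal, at every dropout rate and without ports or identifiers. Each invariant function of graphs on $n$ nodes can be matched exactly in expectation, and approximated in probability and in $L^q$. For bounded degree and dropout rate $1/n$, polynomially many runs suffice. The proof is a triangular elimination over subgraphs, ordered by spectral radius.

When the averages are replaced by their expectations, universality fails at every fixed depth, even for graphs of diameter two. At unlimited depth, there are graphs of maximum degree four on which the laws seen by corresponding nodes are exponentially close. The sampling noise is therefore a source of expressive power.

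**MSC2020:** 68T07; 05C60.

## 1 Introduction

### 1.1 Universal approximation in graph neural networks

Message-passing networks are not universal. They give the same output on any two graphs that colour refinement fails to separate (Xu et al., 2019; Morris et al., 2019).

Papp et al. (2021) proposed dropout as a remedy. Their architecture, DropGNN, deletes nodes at random, runs a network on what remains, and aggregates the results of many runs at each node. They showed that this goes beyond colour refinement, and they exhibited neighbourhoods that single deletions do not separate. They also proved that all neighbourhoods are separated if the edges carry *port numbers*. This leaves open whether dropout by itself makes message passing universal.

The known argument for random node features does not apply. Random features give the nodes names while leaving the graph intact. Dropout breaks symmetry only by removing part of the graph, so a run that sees the whole graph learns no more than colour refinement. Moreover, the aggregation forgets which embedding came from which run. The network must identify a graph from anonymous summaries of its subgraphs, which resembles the Kelly–Ulam reconstruction problem.

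### 1.2 Two modes of operation

Let $G$ be a graph on $V=\{1,\dots,n\}$. A *mask* is a set $U\subseteq V$ of kept nodes. Let $\Psi_v(G,U)$ be the embedding that a message-passing network gives to $v$ in the induced subgraph $G[U]$, or zero if $v\notin U$. Given independent, identically distributed masks $U_1,\dots,U_r$, a *dropout network with $r$ runs* returns

$$
\mathsf{NN}(G)=\rho\Big(\sum_{v\in V}\phi(\bar\Psi_v)\Big),\qquad 
\bar\Psi_v=\frac1r\sum_{i=1}^r\Psi_v(G,U_i). \tag{1}
$$

We call this the *sampled mode*. In the *expectation mode*, $\bar\Psi_v$ is replaced by its limit $\mathbb E\,\Psi_v(G,U)$.

Mask laws are assumed *exchangeable*: the probability of a mask depends only on its size. The standard example drops nodes independently at a *rate* $p$. We put

$$
\beta=\min\big\{\mathbb P[U=V],\ \mathbb P[U=V\setminus\{1\}]\big\}.
$$

### 1.3 Main results 1: The sampled mode

Let $\mathcal G_{n,\Delta}$ be the set of graphs on $V$ of maximum degree at most $\Delta$, and let $B=\max_{j\le\Delta}\binom nj$. The choice $\Delta=n-1$ covers all graphs.

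**Theorem 1.** *Let $n\ge2$, $\beta>0$, $0<\epsilon\le1$ and*

$$
r\ \ge\ \frac{32\,n^{10}B^4}{\beta\,\epsilon^2}.
$$

*For every isomorphism-invariant $\zeta:\mathcal G_{n,\Delta}\to[-1,1]$ there is a ReLU dropout network with $2n-1$ layers and $r$ runs such that, for all $G\in\mathcal G_{n,\Delta}$,*

$$
\mathbb E[\mathsf{NN}(G)]=\zeta(G),\qquad 
\mathbb P\big[|\mathsf{NN}(G)-\zeta(G)|>\epsilon\big]<\epsilon,\qquad 
|\mathsf{NN}(G)|\le2 .
$$

The error in $L^q$ is then at most $\epsilon+3\epsilon^{1/q}$. Every rate $p\in(0,1)$ is allowed. At rate $1/n$ we have $\beta\ge1/(en)$, so $O(n^{4\Delta+11}\epsilon^{-2})$ runs suffice.

The form of Theorem 1 follows Manita et al. (2020), who studied feed-forward dropout networks. They treat a dropout network as a linear combination of all its sub-networks. The resulting system is triangular with respect to inclusion, and it can be solved whenever the full mask has positive probability. Independent copies then turn this algebra into an approximation theorem. Our proof also involves a triangular elimination and independent copies, and has three steps.

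1. Nodes cannot compare masks by inclusion. They can compute the spectral radius of their component, which increases strictly with inclusion, and we sort the contributions of the runs by this number.
2. We eliminate from the top of this order. If two different graphs explain the same averages, then the multiplicities of certain subgraphs satisfy a linear relation from a fixed finite list.
3. With many independent runs, each such relation is unlikely.

The main new argument is Step 2. In Step 3 the copies provide anti-concentration, whereas Manita et al. use them for concentration.

### 1.4 Main results 2: The expectation mode

The *dropout law* $\mu^L_{G,v}$ is the distribution of everything that $v$ can see in one run of $L$ layers; see Section 2. It determines the expected embedding of $v$. It also determines the law of $\bar\Psi_v$ for every $r$.

**Theorem 2.** *For every $L\ge1$ there are non-isomorphic graphs $G,H$ on a common set of at most $2^{2L+5}$ nodes, one of which is adjacent to all others, such that*

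$$
\mu^L_{G,v}=\mu^L_{H,v}
$$

*for every node $v$ and every exchangeable mask law.*

Universality in the expectation mode thus requires depth $\Omega(\log n)$, even at diameter two. Furthermore, the port numbers cannot be omitted from the node-level theorem of Papp et al., however many runs or simultaneous deletions are allowed.

At larger depth a quantitative obstruction remains.

**Theorem 3.** *For every even $m\ge4$ there are connected, non-isomorphic graphs $G,H\in\mathcal G_{21m,4}$ with the following properties at every depth $L$ and every rate $p$.*

*(a) For every node $v$, the laws $\mu^L_{G,v}$ and $\mu^L_{H,v}$ are within total variation distance $0.99^m$.*

*(b) For every network with $r$ runs, the laws of $\mathsf{NN}(G)$ and $\mathsf{NN}(H)$ are within total variation distance $\exp(-m/100^r)$.*

By (b), the number of runs in Theorem 1 must grow at least logarithmically with $n$.

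### 1.5 Sampled mode *vs.* expectation mode

The runs of a dropout network are usually seen as a means of estimating dropout laws. On the graphs of Theorem 3, any one node needs $e^{\Omega(n)}$ runs to notice a difference between its two laws. Yet by Theorem 1 the whole network separates these graphs with $O(n^{27})$ runs.

The explanation is that all nodes use the same masks. Their sampling errors obey exact linear identities, and the coefficients of these identities encode the edges. Passing to expectations removes the errors, and this information with them.

### 1.6 Related literature

Identifiers make message passing universal (Loukas, 2020), and random features can supply them (Sato et al., 2021; Abboud et al., 2021). Gonon et al. (2026) give approximation rates for networks with random features, and Nerem et al. (2026) study their power across graph sizes. In these models the randomness is added to an intact graph.

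Deterministic deletions were studied by Cotta et al. (2021), Bevilacqua et al. (2022) and Arvind et al. (2024). The universality statements of Cotta et al. are conditional on reconstruction conjectures. Deleting or marking a bounded number of nodes stays within a fixed level of the Weisfeiler–Leman hierarchy (Frasca et al., 2022; Qian et al., 2022). Those bounds do not cover masks of all sizes, nor the joint law of finitely many runs.

Theorem 3 uses the graphs of Cai et al. (1992). The pigeonhole argument for Theorem 2 is related to the vanishing of antisymmetrizers for partition functions (Draisma et al., 2012), and in spirit to the graphs of Nýdl (1992) that share their large subgraphs. Graphs of exponential size with alternating symmetry appear in Liebeck (1983).

### 1.7 Structure of this paper

Section 2 fixes the model. Section 3 treats the sampled mode, and Section 4 constructs the graphs of Theorems 2 and 3. Sections 5 and 6 contain a discussion and a conclusion. The proofs are in the appendices.

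## 2 Specification of dropout graph neural networks

### 2.1 Message passing

Graphs are finite, simple and undirected, and $N_G(v)$ is the set of neighbours of $v$. For $v\in U$, a network with $L$ layers computes

$$
h^0_v=1,\qquad 
h^\ell_v=\psi_\ell\Big(h^{\ell-1}_v,\sum_{w\in N_G(v)\cap U}h^{\ell-1}_w\Big),\qquad 
\Psi_v(G,U)=h^L_v .
$$

In a *ReLU dropout network*, the maps $\psi_\ell,\phi,\rho$ are feed-forward ReLU networks. In the negative results they may be arbitrary.

Every map on a finite subset of a Euclidean space is the restriction of a ReLU network. Indeed, one can project the set injectively onto a line and interpolate piecewise linearly. We call such a network a *lookup*.

### 2.2 Views and dropout laws

The *view* of a node $v$ in a graph $F$ is its colour under colour refinement. Thus $\tau^0_F(v)$ is a constant, and

$$
\tau^\ell_F(v)=\Big(\tau^{\ell-1}_F(v),\ \{\!\{\tau^{\ell-1}_F(w):w\in N_F(v)\}\!\}\Big),
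$$

where double braces denote a multiset. By induction, $\Psi_v(G,U)$ is a function of $\tau^L_{G[U]}(v)$. A dropped node has the special view $\bot$. The dropout law $\mu^L_{G,v}$ is the law of $\tau^L_{G[U]}(v)$.

## 3 Universal approximation in the sampled mode

### 3.1 Records

A nonempty set $C\subseteq V$ is *connected* if $G[C]$ is connected. Let $\lambda_G(C)$ be the largest adjacency eigenvalue of $G[C]$. The Perron–Frobenius theorem gives

$$
\lambda_G(C)<\lambda_G(C')\qquad\text{for connected sets } C\subsetneq C'. \tag{2}
$$

Let $\Theta$ be the finite set of spectral radii of connected graphs with at most $n$ nodes.

Fix a list of masks $\mathbf U=(U_1,\dots,U_r)$. Let $k(C)$ be the number of indices $i$ for which $C$ is a component of $G[U_i]$. The *record* of $(G,\mathbf U)$ consists of the numbers

$$
a_\theta(v)=\sum_{\substack{C\ni v\\ \lambda_G(C)=\theta}}k(C),\qquad 
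b_\theta(v)=\sum_{\substack{C\ni v\\ \lambda_G(C)=\theta}}k(C)\,|N_G(v)\cap C| , \tag{3}
$$

for $\theta\in\Theta$ and $v\in V$, where the sums run over connected sets. The vector $(a_\theta(v),b_\theta(v))_{\theta\in\Theta}$ is the *row* of $v$.

**Lemma 4.** *There is a ReLU message-passing network with $2n-1$ layers for which $r\bar\Psi_v$ is always the row of $v$.*

### 3.2 Key identification result

We call $\mathbf U$ *admissible for $G$* if:

- **(A1)** it contains the mask $V$, and the mask $V\setminus\{w\}$ for every $w\in V$;
- **(A2)** distinct components $C$ of $G$ have distinct counts $k(C)$.

A function $g:2^V\to\mathbb R$ is *sensitive* if $g(V)\ne g(V\setminus\{w\})$ for some $w$.

The next lemma is the elimination step. It involves no probability.

**Lemma 5.** *For every $G\in\mathcal G_{n,\Delta}$ there is a set $\mathcal R(G)$ of at most $n^5B^2$ sensitive functions with the following property. Let $H\ne G$ be a graph on $V$, and let $\mathbf U$ and $\mathbf U'$ be admissible for $G$ and $H$, respectively. If $(G,\mathbf U)$ and $(H,\mathbf U')$ have the same record, then*

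$$
\sum_{i=1}^r g(U_i)=0\qquad\text{for some } g\in\mathcal R(G).
$$

Such relations are unlikely, by an estimate of Littlewood–Offord type (Erdős, 1945).

**Lemma 6.** *If $g$ is sensitive, then $\mathbb P\big[\sum_{i=1}^r g(U_i)=0\big]\le(2\beta r)^{-1/2}$.*

Together the two lemmas show that the rows identify the graph.

**Theorem 7.** *For each $r$ there is a map from multisets of rows to isomorphism classes in $\mathcal G_{n,\Delta}$ that, for every $G\in\mathcal G_{n,\Delta}$, returns the class of $G$ except with probability at most $2n^5B^2(2\beta r)^{-1/2}$.*

Appendix A proves these statements and derives Theorem 1 from them.

### 3.3 Examples

**Example 8 (Cycles).** Let $G$ be a cycle, and let $\theta$ be the spectral radius of the path on $n-1$ nodes. Let $\kappa_u$ count the runs that drop $u$ and nothing else, and put $T=\sum_u\kappa_u$. Then

$$
a_\theta(u)=T-\kappa_u,\qquad 2a_\theta(u)-b_\theta(u)=\sum_{v\in N_G(u)}\kappa_v .
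$$

The readout obtains $T$ from $\sum_u a_\theta(u)=(n-1)T$. Hence each node reveals a random number $\kappa_u$, together with the sum of the numbers of its neighbours. Once all sums of two numbers are distinct, the edges can be read off.

**Example 9 (Wheels).** Take a cycle of length at least four and add a hub. Dropping the hub leaves a cycle. Keeping only the hub and two adjacent rim nodes also leaves a cycle. A surviving rim node has the same view in both runs, at every depth. So nodes cannot in general recognize the runs with one deletion, and Lemma 5 must allow larger deletions to contribute to the same entries of the record.

### 3.4 Small dropout rates

The difficulty in Example 9 disappears if the rate may be chosen very small.

**Proposition 10.** *Fix $n$ and $\epsilon$. For every sufficiently small rate $p>0$, the conclusion of Theorem 1 holds for all graphs on $n$ nodes with one layer and $r=\lceil p^{-3/2}\rceil$ runs.*

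By Theorem 2, the expectation mode is not universal at the same depth and rate when $n$ is large enough to contain the pair constructed there. (Isolated nodes can be added to both graphs.)

## 4 Use of expected embeddings

Both constructions hide a parity that can be moved around the graph. Given a mask, we move the parity to a place where it does not affect the relevant views. The following lemma identifies such places.

**Lemma 11.** *Let $F,F'$ be graphs on the same nodes. Suppose that for each node $v$ there is a bijection $N_F(v)\to N_{F'}(v)$ that preserves $\tau^{L-1}_F$. Then $\tau^L_F=\tau^L_{F'}$.*

### 4.1 Graphs with equal dropout laws

Put $t=2L+2$. Consider sequences of distinct elements of $\{1,\dots,t\}$, and identify two sequences if one is an even rearrangement of the other.

The *core* has one node at *level* $k$ for each class $[i_1,\dots,i_k]$ with $1\le k\le t$, except that the class of odd orderings at level $t$ is omitted. Edges join $[i_1,\dots,i_k]$ to $[i_1,\dots,i_k,i_{k+1}]$ whenever both are present.

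A *half* is a core with a path of $2L$ new nodes attached to each node $[j]$. This path is *leg* $j$. Every even permutation of $\{1,\dots,t\}$ acts as an automorphism of a half.

For a permutation $\sigma$, we build $G_\sigma$ from a left half and a right half. Join the free end of left leg $j$ to the free end of right leg $\sigma(j)$, and add a node $o$ adjacent to all others. The graphs of Theorem 2 are $G_{\mathrm{id}}$ and $G_{(1\,2)}$.

### 4.2 Graphs with exponentially close dropout laws

Take a 3-connected cubic graph on $m$ vertices, such as $K_4$ or a prism, and replace each vertex by a triangle. The result is a 2-connected cubic graph $X$ with $m$ disjoint triangles.

We define $G$ by placing a *fibre* of nodes over each edge and vertex of $X$.

- Over an edge $e$ lie the two nodes $(e,a)$ with $a\in\mathbb F_2$.
- Over a vertex $y$ lie the four nodes $(y,x)$, where $x$ assigns bits of even sum to the three edges at $y$.

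For each edge $e$ at $y$, join $(y,x)$ to $(e,x_e)$. To *twist* the incidence $(y,e)$ is to join $(y,x)$ to $(e,x_e+1)$ instead.

In triangle $i$, fix an edge $e_i$ and an endpoint $y_i$. Let $G_i$ be $G$ twisted at $(y_i,e_i)$. The graphs of Theorem 3 are $G$ and $H=G_1$. They have $21m$ nodes and maximum degree four. They are connected, because each vertex fibre together with its three edge fibres is connected.

## 5 Discussion

In the construction for Theorem 1, no node receives a name during message passing. Names arise only in the average, as multiplicities of subgraphs, and only the readout compares them. This is how the proof avoids the reconstruction problem: it recovers the graph on the given node set, and never has to match anonymous subgraphs with one another.

### 5.1 Limitations of our results

For unbounded degree, our bound on the number of runs is exponential in $n$. We do not know whether polynomially many runs suffice for all graphs. The lookups can be very wide, and we make no claim about training.

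We also do not decide whether dropout laws of unlimited depth determine every connected rooted graph. A positive answer would prove the Kelly–Ulam conjecture for every pair of graphs that colour refinement does not separate.

To see this, take such a pair with the same node-deleted subgraphs, and add to each a root adjacent to all nodes. The view of the root is a function of the multiset of views in the masked original graph. By Kelly's lemma (Kelly, 1957), the two graphs have equally many proper induced subgraphs of each isomorphism type. On the full mask their multisets of views agree by assumption. The two roots therefore have the same dropout law.

## 6 Conclusion

Node dropout alone makes message-passing networks universal for graph-level tasks, at every dropout rate. The construction relies on the joint sampling errors of finitely many runs. Expected embeddings miss some graphs entirely at each fixed depth, and they see only an exponentially small difference between others at any depth.

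## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 4

Let $\omega_j(v)$ be the number of walks of length $j$ from $v$ in $G[U]$. We have $\omega_0=1$, and $\omega_{j+1}(v)$ is the sum of $\omega_j$ over the kept neighbours of $v$. Hence $2n-1$ linear layers compute $(\omega_0(v),\dots,\omega_{2n-1}(v))$.

These values determine the entire sequence. By the Cayley–Hamilton theorem, each such sequence obeys a monic linear recurrence of order at most $n$. The difference of two of them obeys one of order at most $2n$, so it vanishes if its first $2n$ terms do.

Let $C$ be the component of $v$. The all-ones vector on $C$ lies between two positive multiples of the Perron vector, so $\omega_j(v)^{1/j}\to\lambda_G(C)$. Also, $\omega_1(v)=|N_G(v)\cap C|$. The contribution of the run to the row of $v$ is therefore a function of the computed vector. This vector ranges over a finite set, so a lookup in the last layer outputs that contribution. ∎

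### A.2 Proof of Lemma 5

Let $A$ and $A'$ be the adjacency matrices of $G$ and $H$. Other primed quantities also refer to $(H,\mathbf U')$. Write $a_\theta,b_\theta$ for the common record.

*Step 1: Degrees and components agree.* Let $C(v)$ be the component of $v$ in $G$, and let $\theta_v$ be the largest $\theta$ with $a_\theta(v)>0$. By (A1) and (2), we have $\theta_v=\lambda_G(C(v))$, and no other connected set containing $v$ has this spectral radius. Hence

$$
a_{\theta_v}(v)=k(C(v)),\qquad b_{\theta_v}(v)=k(C(v))\deg_G(v).
$$

The record thus determines the degrees. By (A2), the components are the level sets of $v\mapsto a_{\theta_v}(v)$. The same reasoning applies to $H$, so the two graphs have the same degrees and the same components.

Fix a component $V_0$ on which they differ, and put

$$
Z=\{z\in V_0:N_G(z)\ne N_H(z)\},\qquad D=A-A'.
$$

For $z\in Z$, row $z$ of the symmetric matrix $D$ is nonzero, is supported in $Z\setminus\{z\}$, and sums to zero. It therefore contains both $+1$ and $-1$. In particular, $|Z|\ge3$.

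*Step 2: The highest level that misses a node of $Z$.* Let $\theta$ be the largest spectral radius of a connected induced subgraph of $G[V_0]$ or $H[V_0]$ that does not contain all of $Z$.

Suppose that $C\subseteq V_0$ is connected in $G$, that $\lambda_G(C)=\theta$, and that $z\in Z\setminus C$. If $C$ had an outside neighbour $y\ne z$, then $C\cup\{y\}$ would still miss $z$ and would have larger spectral radius by (2). This contradicts the choice of $\theta$. Since $V_0$ is connected, $C$ has some outside neighbour. Therefore

$$
z\text{ is the only outside neighbour of }C. \tag{4}
$$

As (4) holds for each $z\in Z\setminus C$, we get $Z\setminus C=\{z\}$. So $C$ is the component of $G-z$ that contains $Z\setminus\{z\}$. In particular, there is at most one such set for each $z$.

If this set exists, we call $z$ *exposed in $G$*, denote the set by $C_z$, and put

$$
\kappa_z=k(C_z),\qquad c_z=|N_G(z)\cap C_z|.
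$$

Both numbers are at least one, by (A1) and (4). If $z\in Z$ is not exposed, put $\kappa_z=0$ and $c_z=1$. Define exposure in $H$, and the numbers $\kappa'_z,c'_z$, in the same way. By the choice of $\theta$, some node is exposed in at least one of the graphs.

*Step 3: A linear relation.* Let $T$ be the sum of $k(C)$ over the connected sets $C\subseteq V_0$ with $\lambda_G(C)=\theta$. All these sets contain a given $z\in Z$, apart from $C_z$ if it exists. Thus (3) gives

$$
a_\theta(z)=T-\kappa_z,\qquad b_\theta(z)=(Aa_\theta)(z)-c_z\kappa_z\qquad(z\in Z). \tag{5}
$$

The same equations hold with $T',\kappa',A',c'$. Comparing the first equations gives $\kappa'_z=\kappa_z+s$, where $s=T'-T$.

Row $z$ of $D$ is supported in $Z$ and sums to zero, so $(Da_\theta)(z)=-\sum_{v\in Z}D_{zv}\kappa_v$. Comparing the second equations in (5) now yields

$$
\frac1{c'_z}\Big(\sum_{v\in Z}D_{zv}\kappa_v+(c_z-c'_z)\kappa_z\Big)=s\qquad(z\in Z). \tag{6}
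$$

If no node were exposed in $G$, then $\kappa=0$. Equation (6) would give $s=0$ and hence $\kappa'=0$, so no node would be exposed in $H$ either. Therefore some node $w$ is exposed in $G$.

Choose $u,u'\in Z\setminus\{w\}$ with $D_{uw}=1$ and $D_{u'w}=-1$. Subtracting (6) at $u'$ from (6) at $u$ eliminates $s$ and leaves

$$
\sum_{v\text{ exposed in }G}\gamma_v\,k(C_v)=0,\qquad\text{with}\quad \gamma_w=\frac1{c'_u}+\frac1{c'_{u'}}>0 .
$$

This says that $\sum_i g(U_i)=0$, where

$$
g(U)=\sum_{v\text{ exposed in }G}\gamma_v\,\mathbf 1[C_v\text{ is a component of }G[U]].
$$

By (4), we have $g(V)=0$ and $g(V\setminus\{w\})=\gamma_w$. Hence $g$ is sensitive.

*Step 4: Counting the relations.* We claim that, given $G$, the function $g$ is determined by the tuple

$$
\big(w,\ u,\ u',\ N_H(u),\ N_H(u'),\ c'_u,\ c'_{u'}\big).
$$

The tuple gives rows $u$ and $u'$ of $D$. A node $v$ can have a nonzero coefficient only if it equals $u$ or $u'$, or lies in the support of one of these rows. All such nodes belong to $Z$.

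For such a node, the only candidate for $C_v$ is the component of $G-v$ containing $u$, or containing $u'$ if $v=u$. The candidate for $w$ determines $\theta$. A node $v$ is exposed exactly when its candidate has spectral radius $\theta$. This determines the sets $C_v$, the numbers $c_u,c_{u'}$, and all coefficients, which proves the claim.

By Step 1, $N_H(u)$ and $N_H(u')$ have prescribed sizes of at most $\Delta$. There are thus at most $n^3\cdot B^2\cdot n^2$ tuples. Let $\mathcal R(G)$ be the set of all functions $g$ that arise in this way. ∎

### A.3 Proof of Lemma 6

Let $g(V)\ne g(V\setminus\{w\})$. Both masks have probability at least $\beta$, so each run can be generated in two stages. With probability $2\beta$ the run is *special*, and its mask is uniform on these two masks. Otherwise its mask is drawn from a residual law.

Condition on the set of special runs and on the masks of all other runs. If there are $M$ special runs, then $\sum_i g(U_i)$ is an injective affine function of a $\mathrm{Bin}(M,1/2)$ variable. Every atom of that variable has mass at most $(M+1)^{-1/2}$.

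Since $M\sim\mathrm{Bin}(r,2\beta)$, Jensen's inequality bounds the unconditional probability by

$$
\Big(\mathbb E\,\frac1{M+1}\Big)^{1/2}\le\big(2\beta(r+1)\big)^{-1/2}. \qquad ∎
$$

### A.4 Proof of Theorem 7

Given a multiset of rows, look for a graph $H\in\mathcal G_{n,\Delta}$ and an admissible list of $r$ masks that produce it. Return the class of the first such $H$ in a fixed order. If there is none, return the class of the edgeless graph.

Suppose that the true list is admissible for $G$ and satisfies no relation from $\mathcal R(G)$. Then a candidate exists, namely $G$. Any candidate can be relabelled, together with its masks, so that its record equals the true record. By Lemma 5, the relabelled graph equals $G$. The answer is therefore correct.

Put $\eta=(2\beta r)^{-1/2}$. There are three ways to fail.

- Condition (A1) fails with probability at most $(n+1)e^{-\beta r}\le(n+1)\eta$.
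- For distinct components $C,C'$ of $G$, the function $\mathbf 1[C\subseteq U]-\mathbf 1[C'\subseteq U]$ is sensitive. By Lemma 6, (A2) fails with probability at most $\binom n2\eta$.
- By Lemma 6, some relation from $\mathcal R(G)$ holds with probability at most $n^5B^2\eta$.

The sum of these bounds is at most $2n^5B^2\eta$. ∎

### A.5 Proof of Theorem 1

Put $\delta=\epsilon/4$. For the stated $r$, the decoded class $\widehat G$ of Theorem 7 is wrong with probability at most $\delta$.

Let $Q$ be the stochastic matrix whose entry $(F,F')$ is the probability of decoding class $F'$ on an input of class $F$. It is well defined because the mask law is exchangeable. In the operator norm induced by the maximum norm, $\|I-Q\|\le2\delta\le1/2$. Hence $Q$ is invertible, and $\tilde\zeta=Q^{-1}\zeta$ satisfies

$$
\|\tilde\zeta\|_\infty\le2,\qquad \|\tilde\zeta-\zeta\|_\infty=\|(I-Q)\tilde\zeta\|_\infty\le4\delta=\epsilon .
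$$

Take the network of Lemma 4. Let $\phi$ be a lookup that sends the finitely many possible values of $\bar\Psi_v$ to distinct coordinate vectors. The sum in (1) then encodes the multiset of rows. Let $\rho$ be a lookup that returns $\tilde\zeta(\widehat G)$.

The output is bounded by $2$, and its mean is $(Q\tilde\zeta)(G)=\zeta(G)$. It is within $\epsilon$ of $\zeta(G)$ whenever the decoding is correct. ∎

### A.6 Proof of Proposition 10

Let $a(u)$ be the number of runs that keep $u$, and let $b(u)$ be the sum of the degrees of $u$ in those runs. One layer suffices to compute both numbers. Put $\kappa_u=r-a(u)$, and consider three events:

1. No run drops two or more nodes.
2. More than half of the runs drop nothing.
3. The $2^n$ subset sums of $(\kappa_u)_{u\in V}$ are distinct.

The first fails with probability at most $rn^2p^2$. The second fails with probability at most $2np$, by Markov's inequality. For $S\ne S'$, the function $|S\setminus U|-|S'\setminus U|$ is sensitive, so the third fails with probability at most $4^n(2\beta r)^{-1/2}$. As $p\to0$, we have $\beta\sim p$ and $r\sim p^{-3/2}$, and all three bounds tend to zero.

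On the first two events,

$$
b(u)=\deg_G(u)\,a(u)-\sum_{v\in N_G(u)}\kappa_v,\qquad 0\le\sum_{v\in N_G(u)}\kappa_v<a(u).
$$

Thus $\deg_G(u)=\lceil b(u)/a(u)\rceil$, and the sum over the neighbours is known. On the third event, this sum determines $N_G(u)$. The multiset of pairs $(a(u),b(u))$ therefore determines $G$ up to isomorphism. The argument of A.5 completes the proof. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 11

A view determines all shallower views, so the bijections preserve $\tau^{\ell-1}_F$ for each $\ell\le L$. If $\tau^{\ell-1}_F=\tau^{\ell-1}_{F'}$, then every node receives the same multiset in both graphs, and $\tau^\ell_F=\tau^\ell_{F'}$. The claim follows by induction. ∎

### B.2 Proof of Theorem 2

The number of nodes is at most $2(2^{t+1}+2Lt)+1\le2^{2L+5}$.

*The graphs are not isomorphic.* First consider a level-preserving automorphism of the core. It induces a permutation $\pi$ of the nodes at level one. We show that $\pi$ is even.

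At level $k\ge3$, the underlying set of a node consists of the indices of the level-one nodes reachable from it by descending paths. At level two, it is the intersection of the underlying sets of the upper neighbours, since $t\ge4$. The automorphism therefore acts on all underlying sets through $\pi$.

Ascending paths from level one to level $t$ correspond exactly to even orderings of $\{1,\dots,t\}$. The path of $(1,\dots,t)$ is sent to the path of $(\pi(1),\dots,\pi(t))$. Hence $\pi$ is even.

Now consider an isomorphism $G_\sigma\to G_{\sigma'}$. It fixes $o$, the only node adjacent to all others. After $o$ is removed, leg nodes have degree two and core nodes have degree at least three. The two cores are connected, so they are mapped to the two cores. Levels are preserved, since they are the distances to the legs.

It follows that $\sigma'$ or its inverse equals $\pi'\sigma\pi^{-1}$ for even permutations $\pi,\pi'$. So $\sigma$ and $\sigma'$ have the same sign, and $G_{\mathrm{id}}\not\cong G_{(1\,2)}$.

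*The dropout laws agree.* Exchanging the halves is an automorphism of both graphs. We may therefore assume that $v$ is $o$ or lies in the left half.

For a mask on $G_\sigma$, let $s_j\in\{0,\dots,2L\}$ be the number of consecutive kept nodes on right leg $\sigma(j)$, counted from its free end. Since $t>2L+1$, two of these numbers coincide. Let $\mathcal U_{jj'}(\sigma)$ be the set of masks for which $(j,j')$, with $j<j'$, is the lexicographically first such pair. For each $\sigma$, these sets partition the masks.

Fix a pair and let $\xi=(j\,j')$. Then $\mathcal U_{jj'}(\mathrm{id})=\mathcal U_{jj'}(\xi)$. We claim that for every mask $U$ in this set,

$$
\tau^L_{G_{\mathrm{id}}[U]}(v)=\tau^L_{G_\xi[U]}(v). \tag{7}
$$

Write the right legs $j$ and $j'$ as $x_1,\dots,x_{2L}$ and $y_1,\dots,y_{2L}$, starting at the free ends. Put $s=s_j=s_{j'}$.

If $s<2L$, then $x_{s+1}$ and $y_{s+1}$ are dropped. Exchanging $x_i$ with $y_i$ for $i\le s$ is an isomorphism between the two masked graphs that fixes $v$. This gives (7).

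If $s=2L$, exchange $x_i$ with $y_i$ for $i\le L$. This turns $G_\xi[U]$ into the graph obtained from $G_{\mathrm{id}}[U]$ by the replacement

$$
x_Lx_{L+1},\ y_Ly_{L+1}\quad\longrightarrow\quad x_Ly_{L+1},\ y_Lx_{L+1}.
$$

In $G_{\mathrm{id}}[U]$, the nodes $x_i$ and $y_i$ have the same view at depth $\ell$ whenever $\ell<i\le2L-\ell$. This follows by induction on $\ell$, because their only neighbours are their neighbours on the legs and possibly $o$. For $\ell=L-1$, the range includes $i=L$ and $i=L+1$. Lemma 11 now gives (7).

Finally, apply the even permutation $(1\,2)\xi$ to the right half. This is an isomorphism $G_\xi\to G_{(1\,2)}$ that fixes $v$ and maps $\mathcal U_{jj'}(\xi)$ onto $\mathcal U_{jj'}((1\,2))$.

Combining these maps over all pairs gives a bijection of masks. It preserves their sizes, and it carries the view of $v$ in $G_{\mathrm{id}}$ to the same view in $G_{(1\,2)}$. Exchangeability completes the proof. ∎

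### B.3 Proof of Theorem 3

*The graphs are not isomorphic.* We use a counting argument of Roberson (2022). Let $S$ be the graph obtained by subdividing each edge of $X$ once. Both $G$ and $H$ project homomorphically onto $S$.

Fix a homomorphism $f:S\to S$. Its lifts to $G$ are the solutions of a homogeneous linear system over $\mathbb F_2$. Its lifts to $H$ solve the same system with a possibly different right-hand side, so there are no more of them.

For $f=\mathrm{id}$, the graph $G$ has the zero lift. The graph $H$ has none, because adding the equations of all incidences gives $0=1$. Thus $S$ has more homomorphisms to $G$ than to $H$.

*Moving the twist.* Exchanging the two nodes over $e$ moves a twist from one end of $e$ to the other. Flipping the coordinates $e,e'$ throughout the fibre over $y$ moves it from $(y,e)$ to $(y,e')$. Since $X$ is connected, there are fibre-preserving isomorphisms $f_i:G_i\to H$.

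Flipping all bits indexed by the edges of a cycle of $X$ is an automorphism of $G$ and of $H$. Any two edges of $X$ at a common vertex lie on a cycle, so these automorphisms act transitively on each fibre. Given a node $v$, we may therefore choose every $f_i$ to fix $v$.

*Open triangles.* Call triangle $i$ *open* for $U$ if both nodes over $e_i$ are dropped, or if all 18 nodes over its vertices and edges are kept. These events are independent for different triangles. Each has probability at least

$$
\max\{p^2,(1-p)^{18}\}\ge1/100,
$$

as one sees by comparing $p$ with $1/10$.

If triangle $i$ is open, then all nodes have the same views in $G[U]$ and $G_i[U]$, at every depth. In the first case, the two masked graphs are equal. In the second case, flipping the triangle is an automorphism of $G[U]$ and so preserves views. The twist replaces each affected neighbour by its image under this automorphism, and Lemma 11 applies.

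*Coupling.* If $i$ is the first open triangle for $U$, send $U$ to $f_i(U)$. If no triangle is open, leave $U$ unchanged.

Openness depends only on the number of kept nodes in each fibre, and $f_i$ preserves these numbers. The map is therefore a probability-preserving bijection of masks. Whenever some triangle is open, $v$ has the same view in $G[U]$ and in $H[f_i(U)]$. No triangle is open with probability at most $0.99^m$. This proves (a).

For (b), take the first triangle $i$ that is open in all $r$ runs, and apply $f_i$ to every mask. This again preserves probabilities. The embeddings $\bar\Psi_v$ on $G$ and on $H$ then agree up to the permutation $f_i$ of the nodes, so the outputs (1) coincide. There is no such triangle with probability at most $(1-100^{-r})^m\le\exp(-m/100^r)$. ∎
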